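\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\CAMO}{\textsf{C-AMO}}

\title{A Short Proof of Instance-optimal PAC Learning\\ for Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Ratliff, Nassif, Jamieson and Jain showed that a near-optimal policy for a stochastic contextual bandit can be found with polynomially many calls to a constrained argmax oracle, from a number of samples governed by an instance-dependent quantity $\rho_{\Pi,\epsilon}$. We give a short, elementary proof of their theorem, with the same oracle and the same sample complexity, including the logarithmic factors. The main observation is that an elimination algorithm with pessimistic estimates can forget every round but the last. Its active set is then defined by one linear constraint, and a greedy counting rule finds a good experimental design for that set. The proof uses no duality, no continuous optimization and no chaining.
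\end{abstract}

\section{Introduction}

This paper concerns policy identification in stochastic contextual bandits. An instance consists of a distribution $\nu$ on a context space $\cC$, a set $\cA$ of $K$ actions, and a mean reward $r:\cC\times\cA\to[0,1]$. In step $i$ the learner sees a fresh context $c_i\sim\nu$, plays $a_i\in\cA$, and observes a reward $r_i$. Given the past and $(c_i,a_i)$, this reward has mean $r(c_i,a_i)$ and variance at most one, which covers both rewards in $[0,1]$ and standard Gaussian noise. A policy $\pi:\cC\to\cA$ has value $V(\pi)=\E_{c\sim\nu}[r(c,\pi(c))]$. We fix an arbitrary finite class $\Pi$ of at least two policies and a maximizer $\pi_*$ of $V$ in $\Pi$, and write $\Delta(\pi)=V(\pi_*)-V(\pi)$. The learner wants a policy in $\Pi$ with $\Delta(\pi)\le\epsilon$.

The main theorem of Li et al.~\cite{li} says that an oracle-efficient algorithm can do this with about $\rho_{\Pi,\epsilon}\log(|\Pi|/\delta)$ samples, where $\delta$ is the failure probability and $\rho_{\Pi,\epsilon}$ is defined in~\eqref{eq:rho}. They also prove a lower bound of $\rho_{\Pi,0}\log(1/(2.4\delta))$ for exact identification. If one may enumerate $\Pi$, the upper bound follows quickly from phased elimination. The difficulty is to obtain it when $\Pi$ is accessible only through an oracle and $\nu$ only through samples. That is the statement we prove.

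\subsection{Related work}

\paragraph{Instance-dependent PAC bounds}
Phased elimination with designs for pairwise differences comes from linear bandits~\cite{soare,fiez}. Li et al.~\cite{li} adapt the RAGE algorithm of~\cite{fiez} to contextual bandits, and then abandon elimination to obtain their efficient algorithm, CODA. It estimates the gap of every policy to an accuracy that depends on that gap, using one regularization parameter per policy. The resulting saddle-point problem is solved by Frank--Wolfe with an inner gradient descent. The analysis takes some thirty lemmas, covering strong duality, smoothness, local strong convexity and an entropy integral \cite[Appendices C--F]{li}. Later work carries the statistical ideas to tabular reinforcement learning~\cite{narang} and to actively chosen contexts~\cite{brunskill}. We know of no other proof of the oracle-efficient theorem. From~\cite{li} we keep the phased structure, the square-root form of the design, and the variance penalty used to select a reference policy.

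\paragraph{Pessimism in offline learning}
It is well known that maximizing a lower confidence bound requires good coverage only of the comparator~\cite{swaminathan,gabbianelli}. Wang, Krishnamurthy and Slivkins~\cite{wang} implement this principle with a penalty that is linear in the policy, as ours is. We apply it to differences of policies, and use it to control a whole superlevel set. Our concentration bound is the exponential-moment argument of Catoni~\cite{catoni}.

\paragraph{Computing exploration distributions}
Adding one badly covered policy at a time, and taking a union bound over short lists of policies, are ideas from~\cite{dudik,agarwal}. Erez et al.~\cite{erez} also build an exploration distribution from running action counts. Our update is the follow-the-regularized-leader rule of Borsos, Krause and Levy~\cite{borsos}, run separately at each context. We play it against best responses, as in~\cite{freund}. We need only a constant-factor version of the regret bound in~\cite{borsos}, and prove it directly.

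\subsection{Contributions}
The proof rests on three steps.
\begin{enumerate}
\item Pessimism lets us recompute the active set from the latest round alone. The design then has to cover only active policies, and one regularization parameter serves the whole class (Section~\ref{sec:pess}).
\item A greedy rule solves the remaining design problem up to a constant factor and a small additive error. Its analysis is a telescoping sum (Section~\ref{sec:design}).
\item Each design is specified by a short list of policies, so Hoeffding's inequality and a union bound control the offline data (Section~\ref{sec:design}).
\end{enumerate}
The only outside results used are the inequalities of Markov, Hoeffding and Cauchy--Schwarz.

\section{Problem statement and main results}

\begin{definition}
An algorithm is \emph{$(\epsilon,\delta)$-PAC} if it stops after $\tau$ interactions, with $\E[\tau]<\infty$, and its output $\widehat\pi\in\Pi$ has $\Delta(\widehat\pi)\le\epsilon$ with probability at least $1-\delta$.
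\end{definition}

A \emph{design} $p$ assigns to each context $c$ a distribution $(p_{c,a})_{a\in\cA}$ over actions. For policies $\pi,\sigma$, put
\[
x_{c,a}(\pi,\sigma)=\big|\one\{\pi(c)=a\}-\one\{\sigma(c)=a\}\big|,
\qquad
D_p(\pi,\sigma)=\E_{c\sim\nu}\sum_{a\in\cA}\frac{x_{c,a}(\pi,\sigma)}{p_{c,a}},
\]
with $0/0=0$ and $1/0=\infty$. The sum over $a$ equals $1/p_{c,\pi(c)}+1/p_{c,\sigma(c)}$ where the policies disagree, and zero elsewhere. The complexity measure of~\cite{li} is therefore
\begin{equation}\label{eq:rho}
\rho_{\Pi,\epsilon}=\inf_p\ \max_{\pi\in\Pi\setminus\{\pi_*\}}\frac{D_p(\pi,\pi_*)}{\max\{\Delta(\pi),\epsilon\}^2}.
\end{equation}
As a weighted $L_1$ distance, $D_p$ is symmetric and satisfies the triangle inequality. Since $1/u+1/u'\ge4$ for nonnegative $u,u'$ with $u+u'\le1$, we also have
\begin{equation}\label{eq:gap}
D_p(\pi,\pi_*)\ \ge\ 4\,\mathbb{P}_{c\sim\nu}\big(\pi(c)\ne\pi_*(c)\big)\ \ge\ 4\Delta(\pi).
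\end{equation}

The learner has the same two resources as in~\cite{li}.

\begin{assumption}\label{asm}
The learner holds a sample $\cD$ of $m$ independent contexts drawn from $\nu$. It comes without rewards and does not count towards $\tau$.
\end{assumption}

\begin{definition}[Constrained argmax oracle]\label{def:oracle}
A \emph{score} is a function $F(\pi)=\sum_i s_i(\pi(c_i))$, given by finitely many pairs $(c_i,s_i)\in\cC\times\R^{\cA}$. The call $\CAMO(F,b)$ returns a maximizer of $F$ over $\{\pi\in\Pi:F(\pi)\le b\}$.
\end{definition}

Constants and linear combinations of scores are scores. Taking $b=\sum_i\|s_i\|_\infty$ gives an unconstrained maximizer. Every call we make is feasible.

\begin{theorem}[Upper bound]\label{thm:main}
Let $\epsilon,\delta\in(0,1)$, and set $\Delta_\epsilon=\max\{\epsilon,\min_{\pi\ne\pi_*}\Delta(\pi)\}$ and $\Lambda=\log_2(2/\Delta_\epsilon)$. Suppose Assumption~\ref{asm} holds with the value $m=O(K^6\epsilon^{-4}\log(|\Pi|/\delta))$ given in~\eqref{eq:params}. Then Algorithm~\ref{alg:main} is $(\epsilon,\delta)$-PAC. With probability at least $1-\delta$, it returns an $\epsilon$-optimal policy after
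\[
\tau=O\big(\rho_{\Pi,\epsilon}\,\Lambda\log(\Lambda|\Pi|/\delta)\big)
\]
samples, and on the same event $\tau=O(K\epsilon^{-2}\log(\Lambda|\Pi|/\delta))$. It always makes $O(K^{10}\epsilon^{-6}\log(|\Pi|/\delta))$ calls to \CAMO, and its remaining work is polynomial in $K$, $1/\epsilon$ and $\log(|\Pi|/\delta)$. All implied constants are absolute.
\end{theorem}

Operations on real numbers and evaluations of a policy are counted at unit cost.

\subsection{Comparison to the original statement}
Theorem~\ref{thm:main} gives every guarantee stated for CODA in the main theorem of \cite[Section 3.4]{li}, by a different algorithm. In particular, $m\le\operatorname{poly}(K,1/\epsilon,\log(1/\delta))\cdot\log|\Pi|$. It also gives the upper bound announced in \cite[Section 2]{li}, including the worst-case clause. We write $\log_2(2/\Delta_\epsilon)$ for their $\log_2(1/\Delta_\epsilon)$ so that the bound remains meaningful as $\Delta_\epsilon\to1$. The two agree within a factor of two when $\Delta_\epsilon\le1/2$. Nothing is lost by taking $\epsilon\in(0,1)$: at $\epsilon=0$ the original bounds on offline data and oracle calls are infinite, and for $\epsilon\ge1$ every policy is acceptable.

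\section{An Optimal Algorithm for Contextual Bandits}

We state four lemmas and deduce the theorem from them. Their proofs, each a few lines long, are in the appendix.

\subsection{Reduction to a single constraint}\label{sec:pess}

An elimination algorithm gains one constraint per round, while the oracle accepts only one. Old constraints cannot simply be dropped. The current design does not cover the discarded policies, so their estimates are noisy and they might return by chance. We prevent this by subtracting from each estimate a bound on its own error.

Suppose $n$ samples are collected with $a_i\sim p_{c_i}$, for a design $p$ with positive entries. Given a reference policy $\sigma$ and $\gamma>0$, estimate $V(\pi)-V(\sigma)$ by
\begin{equation}\label{eq:est}
\hA(\pi)=\frac1{n\gamma}\sum_{i=1}^n\psi\big(\gamma X_i(\pi)\big),
\qquad
X_i(\pi)=r_i\,\frac{\one\{\pi(c_i)=a_i\}-\one\{\sigma(c_i)=a_i\}}{p_{c_i,a_i}},
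\end{equation}
where $\psi(y)=\max\{-1,\min\{y,1\}\}$. The $i$th term depends on $\pi$ only through $\pi(c_i)$, so $\hA$ is a score.

\begin{lemma}[Estimation]\label{lem:est}
Fix $p,\sigma,\gamma,n$ and $L>0$. With probability at least $1-2|\Pi|e^{-L}$, every $\pi\in\Pi$ satisfies
\[
\big|\hA(\pi)-(V(\pi)-V(\sigma))\big|\le2\gamma D_p(\pi,\sigma)+\frac{L}{n\gamma}.
\]
\end{lemma}

Thus $\hA(\pi)-2\gamma D_p(\pi,\sigma)$ overestimates by at most $L/(n\gamma)$, however badly $p$ covers $\pi$. If $p$ covers $\pi_*$, the near-maximizers of this quantity over the \emph{whole} class include $\pi_*$ and are all nearly optimal. They can serve as the next active set.

\subsection{A simple greedy design}\label{sec:design}

Given an active set $S$ and $\sigma\in S$, we need a design for which $\max_{\pi\in S}D_p(\pi,\sigma)$ is small. Set
\begin{equation}\label{eq:params}
T=\big\lceil24K^2/\epsilon\big\rceil,\qquad
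B=2\big\lceil K\sqrt T\,\big\rceil,\qquad
m=\big\lceil32B^2\epsilon^{-2}\log(4|\Pi|^{T+1}/\delta)\big\rceil.
\end{equation}
The \emph{count design} with center $\sigma$ and list $\pi_1,\dots,\pi_k\in\Pi$, where $0\le k<T$, is
\[
p_{c,a}\ \propto\ \sqrt{1+\textstyle\sum_{s=1}^k x_{c,a}(\pi_s,\sigma)}.
\]
It can be evaluated at any context from the center and the list. Each square root lies in $[1,\sqrt T]$, so $1/p_{c,a}\le K\sqrt T$.

\paragraph{Using the offline data.}
For a count design $p$ centered at $\sigma$, define
\[
G_p(\pi,\sigma)=\sum_{c\in\cD}\sum_{a\in\cA}x_{c,a}(\pi,\sigma)\Big\lceil\frac1{p_{c,a}}\Big\rceil,
\qquad
\hD_p(\pi,\sigma)=\frac{G_p(\pi,\sigma)}m+\frac\epsilon8,
\]
counting contexts with multiplicity. Both are scores in $\pi$. Each context contributes an integer between $0$ and $B$ to $G_p$. The rounding is there only for the oracle.

\begin{lemma}[Offline data]\label{lem:offline}
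The following event $\cE_0$ has probability at least $1-\delta/2$: for all $\pi,\sigma\in\Pi$ and all count designs $p$ centered at $\sigma$,
\[
D_p(\pi,\sigma)\le\hD_p(\pi,\sigma)\le2D_p(\pi,\sigma)+\epsilon/4.
\]
\end{lemma}

\paragraph{Choosing the list.}
Algorithm~\ref{alg:design} repeatedly appends the active policy that is covered worst.

\begin{algorithm}[ht]
\caption{\textsf{Greedy-Design}$(S,\sigma)$}\label{alg:design}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Let $p^t$ be the count design with center $\sigma$ and list $\pi_1,\dots,\pi_{t-1}$
\STATE Find $\pi_t\in\arg\max_{\pi\in S}\hD_{p^t}(\pi,\sigma)$, and let $v_t$ be the maximum
\ENDFOR
\RETURN a pair $(p^t,v_t)$ with the smallest $v_t$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Design]\label{lem:design}
The output $(p,v)$ of Algorithm~\ref{alg:design} satisfies $v=\max_{\pi\in S}\hD_p(\pi,\sigma)$. On $\cE_0$, for every design $q$,
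\[
v\le\frac\epsilon2+6\max_{\pi\in S}D_q(\pi,\sigma).
\]
\end{lemma}

\begin{lemma}[Oracle calls]\label{lem:oracle}
If $\sigma\in S=\{\pi\in\Pi:F(\pi)\ge\theta\}$ for a given score $F$ and threshold $\theta$, then each $\pi_t$ can be found with $mB+1$ calls to \CAMO.
\end{lemma}

\subsection{The algorithm and its sample complexity}

Algorithm~\ref{alg:main} stores each active set $\Pi_\ell$ as a score and a threshold, starting from the zero score and threshold zero. The sets need not be nested. By construction, $\sigma_\ell\in\Pi_\ell$ in every round.

\begin{algorithm}[ht]
\caption{Pessimistic Contextual RAGE}\label{alg:main}
\begin{algorithmic}[1]
\STATE Let $\Pi_1=\Pi$ and $J=\lceil\log_2(1/\epsilon)\rceil$, and take any $\sigma_1\in\Pi$
\FOR{$\ell=1,\dots,J$}
\STATE $\epsilon_\ell=2^{1-\ell}$, \quad $L_\ell=\log(8\ell^2|\Pi|/\delta)$, \quad $(p,v)=\textsf{Greedy-Design}(\Pi_\ell,\sigma_\ell)$
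\IF{$v\le\epsilon_\ell$}
\STATE Take no samples, and set $\Pi_{\ell+1}=\Pi_\ell$ and $\sigma_{\ell+1}=\sigma_\ell$
\ELSE
\STATE $\gamma=\epsilon_\ell/(24v)$, \quad $n_\ell=\lceil L_\ell/(\gamma^2v)\rceil$
\STATE Collect $n_\ell$ samples using $p$, and form $\hA$ as in~\eqref{eq:est} with reference $\sigma_\ell$
\STATE Define the score $F(\pi)=\hA(\pi)-2\gamma\hD_p(\pi,\sigma_\ell)$
\STATE $\sigma_{\ell+1}\in\arg\max_{\pi\in\Pi}F(\pi)$, \quad $\Pi_{\ell+1}=\{\pi\in\Pi:F(\pi)\ge F(\sigma_{\ell+1})-\epsilon_\ell/4\}$
\ENDIF
\ENDFOR
\RETURN $\sigma_{J+1}$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In each round that takes samples, apply Lemma~\ref{lem:est} with $L=L_\ell$, conditionally on $\cD$ and the earlier rounds. The probability that $\cE_0$ or any of these applications fails is at most $\delta/2+\sum_{\ell\ge1}\delta/(4\ell^2)<\delta$. Assume that none fails. Note that $\epsilon_\ell>\epsilon$ for $\ell\le J$, and that $\epsilon_{J+1}=2^{-J}\le\epsilon$.

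\medskip\noindent\emph{Correctness.} We show by induction that, for $\ell\le J+1$,
\begin{equation}\label{eq:inv}
\pi_*\in\Pi_\ell\subseteq\{\pi\in\Pi:\Delta(\pi)\le\epsilon_\ell\}.
\end{equation}
This holds for $\ell=1$ because $\epsilon_1=1$. Suppose it holds for some $\ell\le J$.

If $v\le\epsilon_\ell$, then by~\eqref{eq:gap}, the triangle inequality and $\cE_0$, every $\pi\in\Pi_\ell$ has
\[
4\Delta(\pi)\le D_p(\pi,\sigma_\ell)+D_p(\pi_*,\sigma_\ell)\le2v\le4\epsilon_{\ell+1}.
\]
So~\eqref{eq:inv} holds for $\ell+1$.

If $v>\epsilon_\ell$, we use Lemma~\ref{lem:est} together with $L_\ell/(n_\ell\gamma)\le\gamma v$, $D_p\le\hD_p$ and $\hD_p(\pi_*,\sigma_\ell)\le v$. This gives
\begin{align*}
F(\pi)&\le V(\pi)-V(\sigma_\ell)+\gamma v\qquad\text{for every }\pi\in\Pi,\\
F(\pi_*)&\ge V(\pi_*)-V(\sigma_\ell)-5\gamma v.
\end{align*}
Subtracting, and using $6\gamma v=\epsilon_\ell/4$, we obtain
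\begin{equation}\label{eq:key}
F(\pi_*)-F(\pi)\ge\Delta(\pi)-\epsilon_\ell/4\qquad\text{for every }\pi\in\Pi.
\end{equation}
Taking $\pi=\sigma_{\ell+1}$ shows that $\pi_*\in\Pi_{\ell+1}$. For $\pi\in\Pi_{\ell+1}$, the left side of~\eqref{eq:key} is at most $F(\sigma_{\ell+1})-F(\pi)\le\epsilon_\ell/4$, so $\Delta(\pi)\le\epsilon_\ell/2=\epsilon_{\ell+1}$. This completes the induction. In particular, $\Delta(\sigma_{J+1})\le\epsilon$.

\medskip\noindent\emph{Sample complexity.} For $\ell\le J$, Lemma~\ref{lem:design}, the triangle inequality, \eqref{eq:inv} and~\eqref{eq:rho} give
\[
v\le\frac\epsilon2+12\inf_q\max_{\pi\in\Pi_\ell}D_q(\pi,\pi_*)\le\frac\epsilon2+12\rho_{\Pi,\epsilon}\,\epsilon_\ell^2.
\]
A round that takes samples has $v>\epsilon_\ell>\epsilon$. Hence $v\le24\rho_{\Pi,\epsilon}\epsilon_\ell^2$ and $vL_\ell/\epsilon_\ell^2\ge1$, so that
\[
n_\ell=\big\lceil576\,vL_\ell/\epsilon_\ell^2\big\rceil\le577\,vL_\ell/\epsilon_\ell^2\le14000\,\rho_{\Pi,\epsilon}L_\ell.
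\]
If $\Lambda<\ell\le J$, then $\epsilon<\epsilon_\ell<\Delta_\epsilon$, and~\eqref{eq:inv} forces $\Pi_\ell=\{\pi_*\}$. In that case $v=\epsilon/8$ and no samples are taken. Summing over $\ell\le\Lambda$ yields
\[
\tau\le14000\,\rho_{\Pi,\epsilon}\,\Lambda\log(8\Lambda^2|\Pi|/\delta).
\]
For the worst-case bound, take $q$ uniform in Lemma~\ref{lem:design} to get $v\le13K$, and use $\sum_{\ell\le J}\epsilon_\ell^{-2}\le\frac43\epsilon^{-2}$.

\medskip\noindent\emph{Computation.} This part holds on every outcome. By Lemma~\ref{lem:oracle}, there are at most $1+J(T(mB+1)+1)$ oracle calls. The stated bounds on $m$ and on the calls follow from $T=O(K^2/\epsilon)$, $B=O(K^2\epsilon^{-1/2})$ and $J=O(\epsilon^{-1/2})$. Since $v\le B+1$, we have $n_\ell\le577(B+1)L_J/\epsilon^2$. Thus $\tau$ is bounded and every score has polynomially many terms. The remaining work consists of evaluating these scores and the count designs polynomially many times.
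\end{proof}

\section{Conclusion}

With pessimistic estimates, phased elimination becomes oracle-efficient, and the theorem of~\cite{li} follows from one induction and four short lemmas. We have not tried to optimize the constants or the polynomials. Like the original, our result requires offline contexts and an exact constrained oracle. The argument does not show that an unconstrained oracle would suffice, and it does not give an efficient algorithm for the sharper bound of~\cite{li} under linear realizability.

\appendix
\section*{Appendix}

The four lemmas are proved in the order in which they were stated.
\begin{itemize}
\item Section~\ref{app:est} treats the estimator.
\item Section~\ref{app:design} treats the offline data, the quality of the design, and the oracle calls.
\end{itemize}

\section{Proof for the estimator}\label{app:est}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
For every real $y$ we have $e^{\psi(y)}\le1+y+y^2$. For $|y|\le1$ this follows from the exponential series. For $y>1$ the right side exceeds $3>e$, and for $y<-1$ it exceeds $1>e^{-1}$.

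Fix $\pi$, and write $X_i=X_i(\pi)$, $\mu=V(\pi)-V(\sigma)$ and $D=D_p(\pi,\sigma)$. Given the past, $X_i$ has mean $\mu$. Its second moment is at most $2D$, because rewards have conditional second moment at most $2$. Since $\psi$ is odd, for either choice of sign,
\[
\E\big[e^{\pm\psi(\gamma X_i)}\mid\text{past}\big]\le1\pm\gamma\mu+2\gamma^2D\le e^{\pm\gamma\mu+2\gamma^2D}.
\]
Iterating over $i$ gives $\E\exp\big(\pm n\gamma(\hA(\pi)-\mu)-2n\gamma^2D\big)\le1$. By Markov's inequality, the exponent exceeds $L$ with probability at most $e^{-L}$. A union bound over both signs and all $\pi$ finishes the proof.
\end{proof}

\section{Proofs for the \textsf{Greedy-Design} subroutine}\label{app:design}

\subsection{Size of the offline data}

\begin{proof}[Proof of Lemma~\ref{lem:offline}]
Fix $(\pi,\sigma,p)$. Then $G_p(\pi,\sigma)/m$ is an average of $m$ independent variables in $[0,B]$. Its mean lies between $D_p(\pi,\sigma)$ and $2D_p(\pi,\sigma)$, since $u\le\lceil u\rceil\le2u$ for $u\ge1$. By Hoeffding's inequality, it differs from its mean by more than $\epsilon/8$ with probability at most
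\[
2\exp\Big(-\frac{m\epsilon^2}{32B^2}\Big)\le\frac{\delta}{2|\Pi|^{T+1}}.
\]
Appending $\sigma$ to a list does not change its count design, so every list may be padded to length $T-1$. Hence there are at most $|\Pi|^{T+1}$ triples $(\pi,\sigma,p)$, and a union bound applies.
\end{proof}

\subsection{Quality of the design}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
The first claim holds by construction. For the second, fix the policies $\pi_1,\dots,\pi_T$ chosen by the algorithm and any context $c\in\cC$. Write
\[
x_t(a)=x_{c,a}(\pi_t,\sigma),\qquad N_t(a)=1+\sum_{s<t}x_s(a),\qquad Z_t=\sum_a\sqrt{N_t(a)},
\]
so that $p^t_{c,a}=\sqrt{N_t(a)}/Z_t$. For $N\ge1$ and $x\in\{0,1\}$ we have $\sqrt{N+x}-\sqrt N\ge x/(3\sqrt N)$. Therefore
\[
Z_{t+1}^2-Z_t^2\ \ge\ 2Z_t(Z_{t+1}-Z_t)\ \ge\ \frac23\sum_a\frac{x_t(a)}{p^t_{c,a}}.
\]
Let $y(a)=\sum_{t\le T}x_t(a)$. Using $\sqrt{1+y}\le1+\sqrt y$, and then Cauchy--Schwarz with $\sum_aq_{c,a}=1$,
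\[
Z_{T+1}^2\ \le\ 2K^2+2\Big(\sum_a\sqrt{y(a)}\Big)^2\ \le\ 2K^2+2\sum_a\frac{y(a)}{q_{c,a}}.
\]
Sum the first bound over $t$, apply the second, and integrate over $c\sim\nu$ with the policies held fixed:
\[
\sum_{t=1}^TD_{p^t}(\pi_t,\sigma)\le3K^2+3\sum_{t=1}^TD_q(\pi_t,\sigma).
\]
Every $\pi_t$ lies in $S$. So on $\cE_0$,
\[
v\le\frac1T\sum_{t=1}^T\hD_{p^t}(\pi_t,\sigma)\le\frac\epsilon4+\frac{6K^2}T+6\max_{\pi\in S}D_q(\pi,\sigma),
\]
and $6K^2/T\le\epsilon/4$ by~\eqref{eq:params}.
\end{proof}

\subsection{Number of oracle calls}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
We must maximize over $S$ the score $G=G_{p^t}(\cdot,\sigma)$, which takes values in $\{0,\dots,mB\}$. Write $F(\pi)=\sum_is_i(\pi(c_i))$ and let $M=1+2\sum_i\|s_i\|_\infty$, so that $|F|/M<1/2$. For each $j=0,\dots,mB$, compute
\[
\pi^{(j)}=\CAMO\big(G+F/M,\ j+\tfrac12\big).
\]
The constraint in this call is equivalent to $G(\pi)\le j$. It is feasible because $G(\sigma)=0$.

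Let $\pi'$ maximize $G$ over $S$, and consider $j=G(\pi')$. Then
\[
G(\pi^{(j)})\le j\qquad\text{and}\qquad G(\pi^{(j)})+F(\pi^{(j)})/M\ge j+F(\pi')/M.
\]
As $G$ is integer-valued and $|F|/M<1/2$, these force $G(\pi^{(j)})=j$, and then $F(\pi^{(j)})\ge F(\pi')\ge\theta$. So $\pi^{(j)}$ also maximizes $G$ over $S$. It therefore suffices to discard the outputs with $F<\theta$ and return a remaining one with the largest $G$.
\end{proof}

\end{document}
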